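\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Range}{Range}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs of exact controllability for mean-field dynamics with reduced-rank coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We give short, self-contained proofs of the three controllability theorems of Goreac, Li and Zhang for linear mean-field stochastic differential equations with constant coefficients and scalar noise. The main one concerns systems with deterministic diffusion term, controllable mean, and a control coefficient of full row rank in the drift. We steer such a system to any $\LL^p$-target, $1\le p<\infty$, by an explicit control that is integrable in time. The proof consists of one ordinary differential equation and one telescoping sum. It uses no backward equation, no duality and no representation theorem. We also obtain the two rank conditions necessary for exact terminal controllability with $\LL^2$-controls from a single identity. Finally, when the control acts only through its mean and the diffusion term is deterministic, we show that all normal laws are reachable, with free initial state, if and only if the control coefficient in the noise has full row rank.

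\section{Introduction}

Fix $T>0$ and a scalar Brownian motion $W$ on a complete probability space $(\Omega,\F,\mathbb{P})$, with augmented natural filtration $\mathbb{F}=(\F_t)$. We study the system
\begin{equation}\label{SDE}
\begin{aligned}
dX(t)={}&\big(A_1X(t)+A_2\E[X(t)]+B_1u(t)+B_2\E[u(t)]\big)dt\\
&+\big(C_1X(t)+C_2\E[X(t)]+D_1u(t)+D_2\E[u(t)]\big)dW(t),
\end{aligned}
\end{equation}
on $[0,T]$, with $X(0)=x\in\R^d$ and constant matrices $A_j,C_j\in\R^{d\times d}$, $B_j,D_j\in\R^{d\times n}$. Goreac, Li and Zhang \cite{GLZ} take $C_1=0$ and address three questions.
\begin{enumerate}
\item[\textbf{Q1.}] Which ranks allow square-integrable controls to reach every square-integrable target?
\item[\textbf{Q2.}] If the control is absent from the noise, can controls that are merely integrable in time reach every $\LL^p$-target?
\item[\textbf{Q3.}] If the control acts only through its mean, when can every normal law be reached?
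\end{enumerate}
Our main purpose is an elementary proof of their answer to \textbf{Q2}, \cite[Theorem 4.1]{GLZ}. Their answers to \textbf{Q1} and \textbf{Q3} have equally short proofs, which we include.

\subsection{State of the art}

Exact terminal controllability goes back to Peng \cite{Peng}, who related it to backward stochastic differential equations (BSDEs). For mean-field systems, Goreac \cite{Goreac} proved that $\Rank(D_1+D_2)=d$ is necessary, and that it is sufficient together with $\Rank(D_1)=d$. Gramian, Kalman and Hautus criteria for exact controllability in this full-rank setting are in Yu \cite{Yu} and in Sun, Yuan and Zuo \cite{SYZ}. The necessity of $\Rank(D_1)=d$ is proved in \cite[Theorem 3.1]{GLZ} when $C_1=0$ and $\Range(C_2)\subset\Range(D_1)$. An, Gao and Wang \cite[Theorem 3.2]{AGW} removed these restrictions. They use the open mapping theorem and two families of targets, and quote \cite{Goreac} for sufficiency.

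Controllability through the drift has rested on a theorem of L\"u, Yong and Zhang \cite{LYZ}: for $1\le p<\infty$, every $\F_T$-measurable variable in $\LL^p$ is the time integral of an adapted process. Their proof identifies the duals of spaces of adapted processes with mixed norms. Wang, Yang, Yong and Yu \cite[Theorem 3.2]{WYYY} combine that theorem with variation of constants for systems without mean-field terms. The proof of \cite[Theorem 4.1]{GLZ} combines it with two BSDEs and an auxiliary forward equation. Biagini and \v{Z}itkovi\'c \cite{BZ} characterize the variables that are time integrals of square-integrable adapted processes.

For \textbf{Q3}, \cite[Theorem 5.2]{GLZ} shows that $\Rank(D_2)=d$ is sufficient and that, if $\Range(C_2)\subset\Range(D_2)$, the Kalman condition for $(A_1,D_2)$ is necessary. The necessity of $\Rank(D_2)=d$ is announced in the introduction of \cite{GLZ}. It is proved there for $d=1$ and, under the range condition, for square $D_2$ commuting with $A_1$.

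\subsection{Structure of the paper and main contributions}

Section \ref{Sec2} fixes the notation. The next three sections are independent of one another.

Section \ref{Sec3} reproves the criterion of \cite{GLZ,AGW}. One explicit target per missing rank and one identity give necessity, and a Neumann series gives sufficiency.

Section \ref{Sec4} contains the main proof. For $C_1=D_1=0$ and under Assumption \ref{Ass}, a deterministic control steers the mean. What remains of the target is split into martingale increments, and each increment is delivered on the time interval following the one in which it is observed. This also proves the case of the theorem of \cite{LYZ} that is needed. The result contains \cite[Theorem 4.1]{GLZ}, and allows $p=1$ and $D_2\neq0$ at no extra cost.

Section \ref{Sec5} shows that, for $B_1=C_1=D_1=0$, the condition $\Rank(D_2)=d$ is necessary and sufficient in \textbf{Q3}, with no range or commutation hypothesis.

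Several devices are borrowed. Spreading a conditional expectation over a later interval is how \cite[Proposition 1.1]{LYZ} obtains approximate controllability. Repeating an approximation with summable errors is the classical step in the proof of the open mapping theorem, and Dudley \cite{Dudley} uses such a scheme on successive time intervals to represent random variables by It\^o integrals. The forward reduction is in the spirit of \cite{WYYY}. In Section \ref{Sec3}, a centered integrand detects $\Rank(D_1)<d$, as in \cite{GLZ,AGW}, and a deterministic one detects $\Rank(D_1+D_2)<d$, as in \cite{Goreac,AGW}. The sufficiency argument there is Peng's change of control, followed by a linear version of the usual fixed-point argument for BSDEs \cite{PP,BLP}.

\section{Preliminaries}\label{Sec2}

We write $^*$ for transposition and put
$$\hat A=A_1+A_2,\qquad \hat B=B_1+B_2,\qquad \hat C=C_1+C_2,\qquad \hat D=D_1+D_2.$$
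If $M\in\R^{d\times n}$ has rank $d$, then $M^+:=M^*(MM^*)^{-1}$ satisfies $MM^+=I_d$. The norm of $\LL^p(\Omega)$ is $\norm{\cdot}_p$. We use the following spaces.

\noindent 1) $\LL^p_{\F_t}$ consists of the $\F_t$-measurable, $\R^d$-valued $\xi$ with $\norm{\xi}_p<\infty$.

\noindent 2) $\LL^2_{\mathbb{F}}(s,r)$ consists of the progressively measurable processes $\phi$ with $\int_s^r\norm{\phi(t)}_2^2dt<\infty$, and $\LL^2_{\mathbb{F}}:=\LL^2_{\mathbb{F}}(0,T)$.

\noindent 3) $\mathbb{B}^{1,p}$ consists of the progressively measurable processes $\phi$ with $\int_0^T\norm{\phi(t)}_p\,dt<\infty$.

The class $\mathcal{U}^p_r$ of \cite{GLZ} requires only that $B_1u\in\mathbb{B}^{1,p}$ and that $B_2\E[u]$ be integrable. Hence every control in $\mathbb{B}^{1,p}$ belongs to $\mathcal{U}^p_r$.

\begin{definition}
1) System \eqref{SDE} is \emph{$\LL^2$-exactly terminal controllable} if each $\xi\in\LL^2_{\F_T}$ equals $X(T)$ a.s.\ for some $x\in\R^d$ and $u\in\LL^2_{\mathbb{F}}$.

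2) It is \emph{exactly terminal controllable to normal laws} (ETCNL) if each law $\mathcal{N}(\alpha,\Sigma)$, with $\alpha\in\R^d$ and $\Sigma$ symmetric positive semidefinite, is the law of $X(T)$ for some $x\in\R^d$ and $u\in\LL^2_{\mathbb{F}}$.
\end{definition}

For $u\in\LL^2_{\mathbb{F}}$, equation \eqref{SDE} has a unique solution with $\sup_t\norm{X(t)}_2<\infty$. When $C_1=D_1=0$, it can be solved explicitly for any $u\in\mathbb{B}^{1,1}$ such that $v:=\E[u]$ is square integrable. Indeed, taking expectations shows that $m:=\E[X]$ solves
\begin{equation}\label{mean}
m'=\hat Am+\hat Bv,\qquad m(0)=x,
\end{equation}
and variation of constants for $X-m$ gives
\begin{equation}\label{voc}
\begin{aligned}
e^{-tA_1}\big(X(t)-m(t)\big)={}&\int_0^te^{-sA_1}B_1\big(u(s)-v(s)\big)ds\\
&+\int_0^te^{-sA_1}\big(C_2m(s)+D_2v(s)\big)dW(s).
\end{aligned}
\end{equation}
Conversely, these formulas define a solution. The last integrand is deterministic, so its integral is a centered Gaussian vector.

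\section{\textbf{Q1.} The rank conditions on the noise}\label{Sec3}

In this section $K$ denotes a finite constant that may change from line to line.

\begin{theorem}[\cite{GLZ,AGW}]\label{Th1}
System \eqref{SDE} is $\LL^2$-exactly terminal controllable if and only if $\Rank(D_1)=\Rank(\hat D)=d$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that a unit vector $a$ satisfies $a^*\hat D=0$ or $a^*D_1=0$. Put $\theta=1$ in the first case and $\theta=W$ in the second. In either case, every control satisfies
\begin{equation}\label{kill}
\E\big[\theta(s)\,a^*\big(D_1u(s)+D_2\E[u(s)]\big)\big]=0\quad\text{for a.e. }s.
\end{equation}
Assume that some $x$ and $u\in\LL^2_{\mathbb{F}}$ give
$$X(T)=a\int_0^T(T-s)^{-1/4}\theta(s)\,dW(s)\in\LL^2_{\F_T},$$
and write $dX=b\,ds+\sigma\,dW$, where $b,\sigma\in\LL^2_{\mathbb{F}}$. Since $X$ and $\theta$ are bounded in $\LL^2(\Omega)$, \eqref{kill} gives $|\E[\theta(s)a^*\sigma(s)]|\le K$. Multiply
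$$a^*X(T)=a^*X(t)+\int_t^Ta^*b\,ds+\int_t^Ta^*\sigma\,dW$$
by $N_t:=\int_t^T\theta\,dW$ and take expectations. By It\^o's isometry,
$$\int_t^T\frac{\E[\theta(s)^2]}{(T-s)^{1/4}}\,ds=\E\Big[N_t\int_t^Ta^*b\,ds\Big]+\int_t^T\E[\theta a^*\sigma]\,ds.$$
Both $N_t$ and $\int_t^Ta^*b\,ds$ have $\LL^2$-norm at most $K\sqrt{T-t}$, so the right side is at most $K(T-t)$. For $t\ge T/2$ the left side is at least $\min(1,T/2)\,(T-t)^{3/4}$. Letting $t\uparrow T$ gives a contradiction.

\emph{Sufficiency.} For $z\in\LL^2_{\mathbb{F}}$, the feedback
\begin{equation}\label{feedback}
u=D_1^+\big(z-\E[z]-C_1(X-\E[X])\big)+\hat D^+\big(\E[z]-\hat C\,\E[X]\big)
\end{equation}
turns \eqref{SDE} into $dX=f\,dt+z\,dW$, where $f$ is a fixed linear function of $(X,\E[X],z,\E[z])$. Solve this equation forward on $[s,r]\subset[0,T]$ from $X(s)=\eta$, with $(\eta,z)$ in the Hilbert space $H:=\LL^2_{\F_s}\times\LL^2_{\mathbb{F}}(s,r)$. Then
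$$X(r)=J(\eta,z)+R(\eta,z),\qquad J(\eta,z):=\eta+\int_s^rz\,dW,\qquad R(\eta,z):=\int_s^rf\,dt.$$
By the martingale representation theorem, $J$ is a linear isometry of $H$ onto $\LL^2_{\F_r}$. Gronwall's lemma gives $\sup_t\norm{X(t)}_2\le K\norm{(\eta,z)}_H$, so the linear map $R$ has norm at most $K\sqrt{r-s}$, with $K$ independent of $s$ and $r$. If $K\sqrt{r-s}<1$, then $J+R$ is invertible by the Neumann series.

Partition $[0,T]$ into finitely many intervals this short. Starting from the target, invert $J+R$ on each of them, from the last to the first. Pasting the pieces gives a process $z\in\LL^2_{\mathbb{F}}$ and an initial state in $\LL^2_{\F_0}=\R^d$ that reach the target. The control \eqref{feedback} belongs to $\LL^2_{\mathbb{F}}$.
\end{proof}

\section{\textbf{Q2.} Exact controllability with time-integrable controls}\label{Sec4}

\begin{ass}\label{Ass}
$\Rank(B_1)=d$, and the matrix
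$$G:=\int_0^Te^{-t\hat A}\hat B\hat B^*e^{-t\hat A^*}dt$$
is invertible.
\end{ass}

This is implied by \cite[Assumption 4.1]{GLZ}, which asks that the block-diagonal matrix with blocks $B_1$ and $G$ be invertible. The case $D_2=0$, $p>1$ of the next result therefore gives \cite[Theorem 4.1]{GLZ}.

\begin{theorem}[Main theorem]\label{Th2}
Let $C_1=D_1=0$ and $1\le p<\infty$, and let Assumption \ref{Ass} hold. For every $x\in\R^d$ and $\xi\in\LL^p_{\F_T}$, there is a control $u\in\mathbb{B}^{1,p}\subset\mathcal{U}^p_r$, with continuous mean, such that $X(T)=\xi$ a.s.
\end{theorem}

\begin{proof}
Put
$$v(t):=\hat B^*e^{-t\hat A^*}G^{-1}\big(e^{-T\hat A}\E[\xi]-x\big).$$
The corresponding solution of \eqref{mean} satisfies
$$m(T)=e^{T\hat A}\Big(x+\int_0^Te^{-t\hat A}\hat Bv(t)\,dt\Big)=\E[\xi].$$
We look for a control of the form
\begin{equation}\label{control}
u(t)=v(t)+B_1^+e^{tA_1}\zeta(t),\qquad \zeta\in\mathbb{B}^{1,p},\quad \E[\zeta(t)]=0.
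\end{equation}
Any such $u$ lies in $\mathbb{B}^{1,p}$ and has mean $v$, so it leaves $m$ unchanged. By \eqref{voc}, it gives $X(T)=\xi$ precisely when
$$\int_0^T\zeta(t)\,dt=\eta:=e^{-TA_1}\big(\xi-\E[\xi]\big)-\int_0^Te^{-tA_1}\big(C_2m(t)+D_2v(t)\big)dW(t).$$
The variable $\eta$ does not depend on $\zeta$. It is centered, and it belongs to $\LL^p_{\F_T}$ because the last integral is Gaussian.

Since $W$ is continuous, $\F_T$ is generated by the $\F_t$ with $t<T$. By the martingale convergence theorem, $\E[\eta\mid\F_t]\to\eta$ in $\LL^p$ as $t\uparrow T$. Choose $0<t_1<t_2<\cdots\uparrow T$ so that $\eta_k:=\E[\eta\mid\F_{t_k}]$ satisfies $\norm{\eta-\eta_k}_p\le2^{-k}$. Set $\eta_0:=0$ and
\begin{equation}\label{zeta}
\zeta(t):=\sum_{k\ge1}\frac{\eta_k-\eta_{k-1}}{t_{k+1}-t_k}\,\mathbf{1}_{[t_k,t_{k+1})}(t).
\end{equation}
This process is centered, and it is progressively measurable because $\eta_k-\eta_{k-1}$ is $\F_{t_k}$-measurable. Moreover,
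$$\int_0^T\norm{\zeta(t)}_p\,dt=\sum_{k\ge1}\norm{\eta_k-\eta_{k-1}}_p<\infty.$$
Thus $\zeta\in\mathbb{B}^{1,p}$, and in particular its paths are a.s.\ integrable. Finally, $\int_0^{t_{k+1}}\zeta(t)\,dt=\eta_k$, and letting $k\to\infty$ gives $\int_0^T\zeta(t)\,dt=\eta$ a.s.
\end{proof}

\begin{remark}
The condition $p>1$ in \cite[Theorem 4.1]{GLZ} has to be read with $p$ finite, because the statement fails for $p=\infty$. Take $d=n=1$, $dX=u\,dt$ and $\xi=\mathbf{1}_{\{W(T)>0\}}$. If $u\in\mathcal{U}^\infty_r$ reached $\xi$, then
$$\norm{\xi-X(t)}_\infty\le\int_t^T\norm{u(s)}_\infty ds\longrightarrow0\qquad(t\uparrow T).$$
But for $t<T$, both values of $\xi$ have positive conditional probability given $\F_t$. Hence $\norm{\xi-X(t)}_\infty\ge1/2$.
\end{remark}

\section{\textbf{Q3.} Reaching all normal laws}\label{Sec5}

Let $B_1=C_1=D_1=0$. By \eqref{voc}, the law of $X(T)$ is $\mathcal{N}(m(T),Q)$, where
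\begin{equation}\label{cov}
Q=\int_0^Th(t)h(t)^*dt,\qquad h(t):=e^{(T-t)A_1}g(t),\qquad g:=C_2m+D_2v.
\end{equation}

\begin{theorem}\label{Th3}
If $B_1=C_1=D_1=0$, then \eqref{SDE} is ETCNL if and only if $\Rank(D_2)=d$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix $\alpha$ and $\Sigma$. Let $\varphi:[0,T]\to\R^d$ have components that are orthonormal in $\LL^2(0,T)$, and put $\gamma(t):=e^{(t-T)A_1}\Sigma^{1/2}\varphi(t)$. Solve the linear ordinary differential equation
$$m'=\hat Am+B_2D_2^+(\gamma-C_2m),\qquad m(T)=\alpha,$$
and take $x=m(0)$ and $u=D_2^+(\gamma-C_2m)$. Then $m$ solves \eqref{mean} and $g=\gamma$. Hence $h=\Sigma^{1/2}\varphi$ and $Q=\Sigma$.

\emph{Necessity.} Suppose that the system is ETCNL and that $a^*D_2=0$ for a unit vector $a$. First reach $\mathcal{N}(C_2^*a,0)$. By \eqref{cov}, $g=0$ a.e., so $a^*C_2m=0$ a.e. By continuity, $0=a^*C_2m(T)=|C_2^*a|^2$. Therefore $a^*g=0$ for every initial state and every control.

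Now reach $\mathcal{N}(0,aa^*)$. For each $c\perp a$ we have $\int_0^T|c^*h|^2dt=c^*Qc=0$. So $h(t)=\lambda(t)a$ a.e., for a scalar function $\lambda$ with $\int_0^T\lambda^2dt=1$. It follows that
$$0=a^*g(t)=\lambda(t)\,a^*e^{(t-T)A_1}a\quad\text{for a.e. }t.$$
The function $t\mapsto a^*e^{(t-T)A_1}a$ is analytic on $\R$ and equals $1$ at $T$, so it has finitely many zeros in $[0,T]$. Hence $\lambda=0$ a.e., a contradiction.
\end{proof}

\begin{remark}
Since $\Rank(D_2)=d$ implies the Kalman condition for $(A_1,D_2)$, Theorem \ref{Th3} contains both parts of \cite[Theorem 5.2]{GLZ}. The function $\varphi$ plays the role of the disjoint time intervals used there. The enlargement of $\F_0$ made in \cite[Section 5]{GLZ} does not affect the proof, since the initial state is deterministic and only $\E[u]$ enters the equation.
\end{remark}

\section{Conclusions}

For $C_1=D_1=0$, $1\le p<\infty$ and under Assumption \ref{Ass}, formulas \eqref{control} and \eqref{zeta} give a control reaching any $\LL^p$-target. The only probabilistic limit theorem used is martingale convergence. The answers to \textbf{Q1} and \textbf{Q3} also follow from forward computations, and the latter becomes an equivalence in every dimension. We have not considered the Wasserstein set-valued BSDEs introduced at the end of \cite{GLZ}.

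\end{document}
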